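# Sensor Scheduling Deters a Jammer That Controller Scheduling Cannot: Sharp Loss Laws for LQG Control with Short Time Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LQG control over a slotted packet-dropping link whose success probability a Denial-of-Service (DoS) attacker can lower at a price $c_a$ per unit time. Lu and Quevedo analysed the game in which the controller schedules the transmissions and the attacker overhears the acknowledgments. They anticipated that a scheduling sensor would be more secure. We examine this for a continuous-time plant in the limit of short slots, assuming a finite and nondegenerate optimal transmission period. The *loss* is the best cost that can be guaranteed minus the optimal cost without attack. Under controller scheduling, in any dimension and over all designs, the loss is positive at every price and asymptotic to an explicit multiple of $c_a^{-2}$. Under sensor scheduling with the standard linear controller, in any dimension, it is exactly zero above a finite price. For scalar plants we allow all controllers and determine this price exactly. For scalar plants we also prove that the comparison reverses if the attacker overhears the measurements, inputs and packets. The loss under sensor scheduling is then asymptotic to an explicit multiple of $c_a^{-1}$, while the law for controller scheduling is unchanged.

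## 1 Introduction

A wireless control loop that saves energy by transmitting rarely offers a cheap target to a jammer. If the attacker can predict the few slots that matter, it need not pay for the others. The security of the loop therefore depends on how predictable its transmission times are, and on how much performance is given up to make them less so.

This conflict is commonly modelled as a stochastic game whose state is the time since the last reception [2, 3]; see [4] for a related game on the age of information. Lu and Quevedo [1] added the control input to the game. They proved that control and scheduling separate when the controller schedules and the attacker overhears the acknowledgments (ACKs). They left sensor scheduling open, pointing out that it leads to a nonlinear estimation problem and suggesting that it would improve security.

Without an attacker, much is known about sensor scheduling. Event triggering outperforms periodic sampling for first-order plants [5], certainty equivalence holds [6], and symmetric thresholds with a linear estimator are optimal for scalar sources [7, 8, 9]. With a strategic jammer, the closest results treat a fixed receiver [10] or one-shot estimation [11]. In the stability literature, triggering rules tolerate attacks of bounded frequency and duration [12], and randomized transmission times can remove the bound on frequency [13]. These works do not determine the least cost of being unpredictable in closed loop.

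Here we compute that cost in the limit of short slots. Since a scheduling sensor already does better when there is no attack, we compare each architecture with its own unattacked optimum. The losses at large jamming prices are as follows.

| Scheduler | Attacker hears nothing | Attacker hears ACKs, as in [1] | Attacker also hears measurements, inputs and packets |
|---|---|---|---|
| Controller | $0$ | $\sim \mathrm{const}\cdot c_a^{-2}$ | $\sim \mathrm{const}\cdot c_a^{-2}$ |
| Sensor | $0$ † | $0$ † | $\sim \mathrm{const}\cdot c_a^{-1}$ ‡ |

All entries use Assumption 1 below. The first row holds in every dimension and over all designs. The entries † hold in every dimension for the linear controller, and over all designs for scalar plants. The entry ‡ holds over all designs for scalar plants.

There are three contributions. (1) We find the sharp loss under controller scheduling and show that it is caused by the ACKs. (2) We show that plant noise makes near-optimal event times unpredictable at no cost, which yields $\epsilon$-equilibria of the sensor-scheduled game above a finite price. For scalar plants that price is exact. (3) For scalar plants, we show that sensor scheduling suffers the larger loss once the attacker sees the measurements.

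The rearrangement argument used for scalar plants is adapted from [7, 8]. The auxiliary problem behind the $c_a^{-1}$ law is a stopping problem with Poisson intervention times, a class whose high-intensity asymptotics were studied in [14, 15].

Section 2 gives the model and Section 3 reduces the game. Sections 4 and 5 treat the two architectures. Section 6 works out an example and Section 7 concludes.

## 2 Problem formulation

### 2.1 System model

We use the link model of [1], with a continuous-time plant so that the slot length $\delta$ can vary:
$$dx_t=(Ax_t+Bu_t)\,dt+dn^x_t,\qquad dy_t=Cx_t\,dt+dn^y_t .$$
The noises are independent Wiener processes with covariances $Q\succ0$ and $R\succ0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

At time $k\delta$, $k\ge1$, let $\nu_k,a_k,\gamma_k\in\{0,1\}$ indicate a transmission, an attack and a reception. With $\omega_k$ i.i.d. uniform on $[0,1]$,
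$$\gamma_k=\nu_k\,\mathbf 1\{\omega_k\le\lambda-\Delta a_k\},\qquad \Delta=\lambda-\lambda_a,\qquad 0<\lambda_a<\lambda<1. \tag{1}$$
A packet carries the sensor's state estimate and may carry anything else the sensor knows. The sensor learns $\gamma_k$ from the ACK. At the receiver, a lost packet is indistinguishable from silence.

A *design* consists of causal measurable rules for $u$, $\nu$ and the packet contents. Its only source of randomization is a private seed held by the scheduler.

- Under *controller scheduling*, $u$ and $\nu$ depend on the seed and on the packets received. The command $\nu_k$ reaches the sensor reliably.
- Under *sensor scheduling*, $\nu$ depends on the seed, the measurements and the past ACKs. The input $u$ depends on the packets received and their arrival times.

### 2.2 State estimation

As in [1], the sensor knows the input and runs a steady-state Kalman filter. Let $\bar P$ be its error covariance and let $x_0\sim\mathcal N(0,\bar P)$. Then
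$$d\hat x^s_t=(A\hat x^s_t+Bu_t)\,dt+d\xi_t,\qquad \hat x^s_0=0,$$
where $\xi$ is a Wiener process with covariance $\Sigma=\bar PC^\top R^{-1}C\bar P$ that does not depend on the design. The error $x_t-\hat x^s_t$ is independent of $\xi_{[0,t]}$.

Let $\hat x$ follow $\dot{\hat x}=A\hat x+Bu$ and be reset to $\hat x^s$ at each reception. Time $0$ counts as a reception. The interval between consecutive receptions is a *cycle*. In each cycle, $e=\hat x^s-\hat x$ is a fresh copy of the process
$$dX_t=AX_t\,dt+d\xi_t,\qquad X_0=0,$$
whose generator we denote by $\mathcal L$. Stopping times of $X$ may be randomized.

### 2.3 Model of the adversary

The attacker knows the design and has its own seed. It chooses $a_k$ without seeing $\nu_k$. We consider three attackers.

- The *deaf* attacker observes nothing.
- The *listener* observes $\gamma_1,\dots,\gamma_{k-1}$. This is the attacker of [1].
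- The *eavesdropper* also observes the measurements, the past inputs and the delivered packets. In particular, it knows $\xi_{[0,k\delta]}$.

## 3 The co-design game

### 3.1 Cost and benchmarks

With $W,U\succ0$, the design minimizes and the attacker maximizes
$$J=\limsup_{K\to\infty}\frac1{K\delta}\,\mathbb E\Big[\int_0^{K\delta}(x^\top Wx+u^\top Uu)\,dt+\sum_{k=1}^K(c_s\nu_k-c_a\delta\,a_k)\Big],$$
where $c_s,c_a>0$. Let $S$ be the stabilizing solution of $A^\top S+SA+W=SBU^{-1}B^\top S$. Put
$$F=U^{-1}B^\top S,\quad M=F^\top UF,\quad \ell(x)=x^\top Mx,\quad J_0=\operatorname{tr}(SQ)+\operatorname{tr}(M\bar P),$$
$$c=\frac{c_s}{\lambda},\qquad \kappa=\frac{c\Delta}{\lambda},\qquad H=\frac{c_a}{\kappa}=\frac{\lambda^2c_a}{\Delta c_s}.$$
We call $u=-F\hat x$ the *linear controller*. The best guaranteed cost is
$$V=\inf_{\text{designs}}\ \sup_{\text{attacks}}\ (J-J_0).$$
The superscripts c, s and sl denote controller scheduling, sensor scheduling, and sensor scheduling with the linear controller. The subscripts deaf, ack and eve denote the three attackers, so $V_{\rm deaf}\le V_{\rm ack}\le V_{\rm eve}$. Each $V$ is nonincreasing and 1-Lipschitz in $c_a$.

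**Convention.** Statements about $V$ refer to the limit $\delta\to0$ and hold for both the upper and the lower limit. Limits in $c_a$ are taken afterwards.

Let $g(t)=\mathbb E\,\ell(X_t)$. The benchmarks are the optimal periodic and event-triggered costs
$$v_c=\inf_{T>0}\frac{c+\int_0^Tg}{T},\qquad v_s=\inf_\sigma\frac{c+\mathbb E\int_0^\sigma\ell(X_t)\,dt}{\mathbb E\sigma}, \tag{2}$$
where $\sigma$ ranges over bounded stopping times.

**Assumption 1.** The infimum defining $v_c$ is attained at some $T^*<\infty$, and $g'(T^*)>0$.

The derivative $g'(t)=\operatorname{tr}(Me^{At}\Sigma e^{A^\top t})$ is nonnegative and analytic. Hence, if $g$ is unbounded, the assumption holds for all $c_s$ outside a discrete set. It is in force throughout, and it gives $g(T^*)=v_c$.

### 3.2 Separation of the control gain

Write any input as $u=-F\hat x-m$, so that $m$ is known to the controller. With $|z|_U^2=z^\top Uz$, define
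$$\mathcal C_K=\int_0^{K\delta}|Fe_t-m_t|_U^2\,dt+\sum_{k=1}^K\big[c\gamma_k+a_k(c\Delta\nu_k-c_a\delta)\big]. \tag{3}$$
We call $a_k(c\Delta\nu_k-c_a\delta)$ the *attack term*. The first lemma is the usual completion of squares; compare [6].

**Lemma 1.** *For every design and attack, $J-J_0\ge\liminf_K\mathbb E\,\mathcal C_K/(K\delta)$. For the linear controller, $J-J_0\le\limsup_K\mathbb E\,\mathcal C_K/(K\delta)$.*

*Proof.* We may assume that $u$ has finite expected energy on bounded intervals. This holds for the linear controller, and otherwise $J=\infty$. Itô's formula and the independence of the filtering error give
$$\mathbb E\int_0^t(x^\top Wx+u^\top Uu)\,ds+\mathbb E\,x_t^\top Sx_t=\mathbb E\,x_0^\top Sx_0+J_0t+\mathbb E\int_0^t|Fe-m|_U^2\,ds .$$
By (1), $c_s\mathbb E\nu_k=c\,\mathbb E\gamma_k+c\Delta\,\mathbb E(a_k\nu_k)$. The upper bound follows from $S\succeq0$.

For the lower bound, suppose $J<\infty$. The dynamics bound $\mathbb E|x_{k\delta}|^2$ by a constant times $1+\mathbb E\int_{(k-1)\delta}^{k\delta}(|x|^2+|u|^2)\,dt$. Thus $\mathbb E|x_{K\delta}|^2$ is bounded along a subsequence, and we pass to the limit along it. ∎

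Within a cycle we count time from its start and denote its length by $T$. Fix a level $w\ge0$. Let $Z_N$ be the cost (3) accrued in the cycle up to time $T\wedge N\delta$, minus $w\,(T\wedge N\delta)$. Write $Z$ for the untruncated quantity. Expectations over a cycle are conditional on the history at its start.

**Lemma 2.**

*(a) Suppose the controller is linear, every cycle has $\mathbb EZ\le0$, and the conditional law of $T$ is stochastically dominated by a fixed integrable law. Then $J-J_0\le w$.*

*(b) Suppose that, for a constant $D$, every cycle satisfies $\mathbb E[Z_N+D\,\mathbf 1\{T>N\delta\}]\ge0$ for all $N$. Then $J-J_0\ge w$.*

*Proof.* (a) Sum over the cycles that start before $K\delta$. Then $\mathbb E\,\mathcal C_K-wK\delta$ is at most $w+c_a$ times the expected overshoot of the last cycle. The overshoot is at most the longest of these cycles, of which there are at most $K$. By uniform integrability its mean is $o(K)$.

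(b) Apply the hypothesis with $N=K-j$ to a cycle starting at $j\delta$, and sum over $j<K$. At most one cycle is unfinished, so $\mathbb E\,\mathcal C_K\ge wK\delta-D$.

In both cases Lemma 1 completes the proof. ∎

## 4 The controller as the scheduler

By (3), jamming pays roughly when the attacker expects deliveries at a rate above $H$. A controller that aims at the period $T^*$ must therefore blur its transmission time over a window of width about $1/H$. The next theorem gives the least cost of doing so.

**Theorem 1.** *Under Assumption 1, in any dimension, both $V^{\rm c}_{\rm ack}$ and $V^{\rm c}_{\rm eve}$ equal*
$$v_c+\frac{g'(T^*)}{2T^*H^2}\,(1+o(1))\qquad(c_a\to\infty). \tag{4}$$
*In particular, $V^{\rm c}_{\rm ack}>v_c$ at every price. In contrast, $V^{\rm c}_{\rm deaf}=v_c$ whenever $c_a\ge c\Delta/(\lambda_aT^*)$.*

*Proof.* Put $g_1=g'(T^*)$ and $\Psi_0(T)=c+\int_0^T(g-v_c)$. Then $\Psi_0\ge0$, and $\Psi_0(T)\sim\frac{g_1}2(T-T^*)^2$ near $T^*$.

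*Lower bound.* Let $\tau_t$ be the time since the last reception, and let the attacker be a listener. The event that the last reception up to $t$ occurred at $j\delta$ is determined by $\xi_{[0,j\delta]}$, the seeds and the $\omega_k$. So is the value of $m_t$ on that event. The error $e_t$ is built from later increments of $\xi$. Hence
$$\mathbb E|Fe_t-m_t|_U^2\ge\mathbb E\,g(\tau_t), \tag{5}$$
with equality if $m=0$.

Let the listener jam with probability $\psi(\tau)/\kappa$ when a time $\tau$ has passed since the last reception, using fresh coins. Since an attempt succeeds with probability at most $\lambda$, the attack term has mean at least $\mathbb E[\psi(\tau)(\gamma_k-H\delta)]$.

Take $\psi$ Lipschitz and compactly supported. After these two substitutions in $\mathbb E\,\mathcal C_K-wK\delta$, a complete cycle of length $T$ contributes $\Psi(T)+O(\delta)$ uniformly in $T$, where
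$$\Psi(T)=\Psi_0(T)-(w-v_c)T+\psi(T)-H\int_0^T\psi .$$
An unfinished cycle contributes at most $c+\kappa$ less. By Lemma 1, $\inf\Psi>0$ implies $V^{\rm c}_{\rm ack}\ge w$. The choice $\psi=0$, $w=v_c$ has no discretization error and gives $V^{\rm c}_{\rm deaf}\ge v_c$.

For $0<\varepsilon<1$ let $\chi(z)=(z+1-\varepsilon e^z)^+$. Its support is an interval $[z_0,z_1]$ with $z_0<0<z_1$, and $z_0\to-1$ as $\varepsilon\to0$. Differentiation shows that
$$\tfrac12z^2+\chi(z)-\int_{z_0}^z\chi=\tfrac12z_0^2\qquad(z_0\le z\le z_1).$$
Choose $0<\theta<z_0^2/2$ and set
$$\psi(T)=\frac{g_1}{H^2}\,\chi\big(H(T-T^*)\big),\qquad w=v_c+\frac{\theta g_1}{T^*H^2}.$$
For large $H$ we have $\psi\le\kappa$. On the support of $\psi$, $H^2\Psi$ converges uniformly to $g_1(z_0^2/2-\theta)>0$. Outside the support, $\Psi'=g-w$. This is negative on the left and, for large $H$, positive on the right. Hence $\inf\Psi>0$. Since $\theta$ can be taken arbitrarily close to $1/2$, this proves the lower bound in (4).

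*Upper bound.* Fix $0<\varepsilon<1$. Put $H'=(1-\varepsilon)H$ and $p=H'/\lambda$, so that $c\Delta p=(1-\varepsilon)c_a$. Use the linear controller. Stay silent until $t_0=T^*-1/H'$, rounded to a slot, and then transmit independently with probability $p\delta$ in each slot. Against an eavesdropper, each attack term has conditional mean at most $-\varepsilon c_a\delta a_k$.

Let $T_0\le T\le T_1$ be the cycle lengths under no attack, the actual attack and permanent attack, using the same coins and the same $\omega_k$. Both $T_0$ and $T_1$ are independent of $X$.

On $\{T_0\ge k\delta>t_0\}$, the event $\{T>T_0=k\delta\}$ has conditional probability $a_kp\Delta\delta\le a_kH\delta$. Given that event, $T_1-T_0$ is geometric with mean $1/(\lambda_ap)$. The conditional mean of $\int_{T_0}^{T_1}\ell(X_t)\,dt$ is therefore at most $L(1+|X_{k\delta}|^2)/H$, for large $H$ and small $\delta$, with $L$ independent of both. It follows that
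$$\mathbb EZ\le\mathbb E\Psi_0(T_0)-(w-v_c)\mathbb ET_0+\delta\sum_{k\delta>t_0}\mathbb P(T_0\ge k\delta)\,\mathbb E\big[L(1+|X_{k\delta}|^2)-\varepsilon c_a\big]^+ .$$
The last term is $O(H^{-3})$, because $(y-b)^+\le y^3/b^2$ for $y,b>0$ and the moments of $X_t$ grow at most exponentially.

As $\delta\to0$, $T_0-t_0$ becomes exponential with rate $H'$. So $\mathbb ET_0\to T^*$, and $\mathbb E\Psi_0(T_0)$ tends to $g_1/(2H'^2)+O(H^{-3})$. Lemma 2(a) applies with $w=v_c+g_1/(2T^*H'^2)+O(H^{-3})$. Letting $\varepsilon\to0$ proves (4). Positivity of the loss at every price follows from monotonicity in $c_a$.

*The deaf attacker.* Let $n=\lceil T^*/\delta\rceil$ and use the linear controller. Start a round every $n$ slots, with a secret uniformly distributed phase. In each round, transmit in every slot until the first success.

For any fixed attack sequence,
$$\mathbb P(\nu_k=1)\le \frac1n\sum_{i\ge0}(1-\lambda_a)^i\le\frac{\delta}{\lambda_aT^*},$$
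so the attack terms have nonpositive mean. Each round has at most one reception. At time $s$ into a round, $\mathbb P(\tau>s+jn\delta)\le(1-\lambda_a)^{s/\delta+jn}$ for all $j\ge0$. By equality in (5), a round costs at most $c+\int_0^{T^*}g+O(\delta)$ in expectation. Hence $V^{\rm c}_{\rm deaf}\le v_c$. ∎

## 5 The sensor as the scheduler

### 5.1 Plants of any dimension

We say that a random time $\sigma>0$ has *hazard at most* $\Lambda$ if
$$\mathbb P(\sigma>t+s)\ge e^{-\Lambda s}\,\mathbb P(\sigma>t)\qquad(s,t\ge0).$$
Let $\rho$ be the exit time of $X$ from the ball of radius $r$ about the origin. The key fact is that every trigger that forgets when $\rho$ occurred has bounded hazard, even if $\Sigma$ is singular.

**Lemma 3.** *There is a finite $\Lambda_r$, depending only on $A$, $\Sigma$ and $r$, with the following property. If $\theta\ge0$ is conditionally independent of $\rho$ given $X_\rho$, then $\rho+\theta$ has a continuous density and hazard at most $\Lambda_r$.*

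*Proof.* See Appendix A. ∎

**Lemma 4.** *Let $\sigma$ be a stopping time with hazard at most $\Lambda$, such that $\mathbb E\sigma$ and $\mathbb E|X_\sigma|^2$ are finite and $c+\mathbb E\int_0^\sigma(\ell(X_t)-w)\,dt<0$. Use the linear controller, and in each cycle transmit in every slot from time $\sigma$ until success. If $c_a>c\Delta\Lambda/\lambda_a$ and $\delta$ is small enough, then $J-J_0\le w$ against every listener.*

*Proof.* Given its seed and the past, the listener plays a fixed sequence $(a_k)$ until the cycle ends. If $\sigma$ fell $i$ slots before slot $k$, an attempt in slot $k$ requires $i$ failures. Therefore
$$\begin{aligned}\mathbb P(\nu_k=1,\ T\ge k\delta)&\le\sum_{i\ge0}(1-\lambda_a)^i\,\mathbb P\big((k-i-1)\delta<\sigma\le(k-i)\delta\big)\\&\le\frac{e^{\Lambda\delta}-1}{1-(1-\lambda_a)e^{\Lambda\delta}}\ \mathbb P(\sigma>k\delta).\end{aligned}$$
The fraction is $\Lambda\delta/\lambda_a+O(\delta^2)$, and $\mathbb P(\sigma>k\delta)\le\mathbb P(T\ge k\delta)$. So every attack term in the cycle has nonpositive mean.

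The delay $T-\sigma$ is at most $\delta$ times a geometric variable with parameter $\lambda_a$ that is independent of $X$. It adds $O(\delta)$ to the expected cost. Thus $\mathbb EZ\le0$ for small $\delta$, and Lemma 2(a) applies. ∎

**Theorem 2.** *Under Assumption 1, in any dimension, there is a finite $\bar c$ such that*
$$V^{\rm sl}_{\rm deaf}=V^{\rm sl}_{\rm ack}=v_s\qquad\text{for all }c_a>\bar c .$$
*For such prices, every $\epsilon>0$ and all small $\delta$, an event trigger and the policy of never attacking form an $\epsilon$-Nash equilibrium of the game with the linear controller and a listener.*

*Proof.* If the attacker never jams, (2) applied to $T\wedge N\delta$ verifies Lemma 2(b) with $w=v_s$ and $D=c$. This gives the lower bound for every $\delta$.

Next we check that $v_s>0$. Put $Y_j=c\wedge\int_j^{j+1}\ell(X_t)\,dt$. By Anderson's inequality [16], translating a centred Gaussian measure cannot increase the mass of a symmetric convex set. So $\mathbb E[Y_j\mid X_j]\ge\mathbb EY_0>0$. For any bounded stopping time $\sigma$,
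$$\mathbb EY_0\cdot\mathbb E\sigma\le\mathbb E\sum_{0\le j<\sigma}Y_j\le c+\mathbb E\int_0^\sigma\ell(X_t)\,dt .$$
Hence $v_s>0$, and we can fix $r>0$ with $\ell\le v_s$ on the closed ball of radius $r$. Set $\bar c=c\Delta\Lambda_r/\lambda_a$.

Let $w>v_s$. Choose a bounded $\sigma'$ with $c+\mathbb E\int_0^{\sigma'}(\ell(X_t)-w)\,dt<0$. Replacing $\sigma'$ by $\sigma'\vee\rho$ preserves this inequality, since $\ell<w$ before time $\rho$.

Now modify the rule. At time $\rho$ the sensor discards its seed and the path observed in this cycle, including its duration. It draws substitutes from their conditional law given $X_\rho$. It then runs the rule $\sigma'\vee\rho$ on the substitute past followed by the true future. Let $\theta$ be the further time until this rule stops, and put $\sigma=\rho+\theta$.

By the strong Markov property, the joint law of $\theta$ and the path after $\rho$ is unchanged. So the cost inequality holds for $\sigma$. Moreover, $\theta$ is bounded and conditionally independent of $\rho$ given $X_\rho$. By Lemma 3, $\sigma$ has hazard at most $\Lambda_r$, a bound that does not depend on $w$. The moment conditions of Lemma 4 hold because $\rho$ has exponential tails and $|X_\rho|=r$. That lemma gives $V^{\rm sl}_{\rm ack}\le w$ for every $w>v_s$. ∎

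### 5.2 Scalar plants and arbitrary controllers

Now let the state be scalar, so that $M,\Sigma>0$. We allow every controller, including those that draw inferences from silence.

The controller receives nothing during a cycle, so $m$ is a function of time fixed at the start of the cycle. With the *bias* $\mu=F^\top Um/M$, we have $|Fe-m|_U^2\ge M(e-\mu)^2$. Since $\lambda<1$, a cycle exceeds any given length with positive probability. We may thus assume that $\mu$ is locally square integrable, as otherwise $J=\infty$.

We first recall the optimal threshold. Let $\phi_w$ be the even solution of $\mathcal L\phi_w=w-Mx^2$ with $\phi_w(0)=0$:
$$\phi_w'(x)=\frac2\Sigma\,e^{-Ax^2/\Sigma}\int_0^xe^{Ay^2/\Sigma}(w-My^2)\,dy .$$
For $b>0$ there is a unique $w(b)<Mb^2$ for which this derivative vanishes at $b$, and it is then positive on $(0,b)$. The function $w(b)$ is strictly increasing.

The value $\phi_{w(b)}(b)$ is continuous in $b$ and tends to $0$ as $b\to0$. It is unbounded as $b\to\infty$. Indeed, $w(b)\to\infty$ if $A\ge0$, while $\phi_{w(b)}(x)\to Mx^2/(2|A|)$ for each $x$ if $A<0$. Fix $b$ with $\phi_{w(b)}(b)=c$.

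Let $h_*$ equal $\phi_{w(b)}$ on $[-b,b]$ and $c$ elsewhere. It is $C^1$ and piecewise $C^2$, so Itô's formula gives, for bounded $\sigma$,
$$c+\mathbb E\int_0^\sigma(MX_t^2-w(b))\,dt=\mathbb E[c-h_*(X_\sigma)]+\mathbb E\int_0^\sigma(MX_t^2-w(b))\,\mathbf 1\{|X_t|>b\}\,dt. \tag{6}$$
The right side is nonnegative. It tends to zero along $\sigma^*\wedge n$, where $\sigma^*=\inf\{t:|X_t|=b\}$. Hence $w(b)=v_s$.

Put $\zeta=Mb^2-v_s>0$. Let $\Lambda^*$ be the supremum of the hazard rate of $\sigma^*$, which is finite by Lemma 3.

The next lemma is the rearrangement argument of [7, 8] in the form we need.

**Lemma 5.** *Let $\Phi_1,\dots,\Phi_N$ be concave, nondecreasing and bounded above. Let $h$ be bounded, continuous, even and nondecreasing in $|x|$. Define $G_N^\mu=h$ and*
$$G^\mu_{k-1}(x)=\mathbb E_x\Big[\int_0^\delta\big(M(X_s-\mu_{(k-1)\delta+s})^2-w\big)\,ds+\Phi_k\big(G^\mu_k(X_\delta)\big)\Big]. \tag{7}$$
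*Then $G_0^\mu(0)\ge G_0^0(0)$ for every bias $\mu$.*

*Proof.* See Appendix B. ∎

Call a bounded stopping time with values in $\{\delta,2\delta,\dots\}$ a *slot rule*, and write
$$\mathcal R_\mu(\sigma)=c+\mathbb E\int_0^\sigma\big(M(X_t-\mu_t)^2-v_s\big)\,dt .$$
For bounded $f$, take $\Phi_k(z)=\min\{z,c+f(k\delta)\}$ for $k<N$ and $\Phi_N\equiv c+f(N\delta)$. Then (7) is the recursion for optimal stopping. Thus, for every bias $\mu$ and slot rule $\sigma$, there is a slot rule $\sigma'$ with
$$\mathcal R_0(\sigma')+\mathbb Ef(\sigma')\le\mathcal R_\mu(\sigma)+\mathbb Ef(\sigma). \tag{8}$$
Together with (6), this gives the first of the bounds
$$\mathcal R_\mu(\sigma)\ge0,\qquad \mathbb E\sigma\le L_0\big(1+\mathcal R_\mu(\sigma)\big), \tag{9}$$
where $L_0$ does not depend on $\mu$, $\sigma$ or $\delta$. For the second, fix $b'>b$ and apply the first with $(c,v_s)$ replaced by $(\phi_{w(b')}(b'),w(b'))$, noting that $w(b')>v_s$.

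**Theorem 3.** *Let the plant be scalar, let Assumption 1 hold, and put $c_a^*=c\Delta\Lambda^*/\lambda_a$. Over all sensor-scheduled designs,*
$$V^{\rm s}_{\rm ack}=v_s\quad\text{if }c_a\ge c_a^*,\qquad V^{\rm s}_{\rm ack}>v_s\quad\text{if }c_a<c_a^* .$$
*For $c_a\ge c_a^*$, also $V^{\rm s}_{\rm deaf}=v_s$.*

*Proof.* If the attacker never jams, (9) and Lemma 2(b) give $J-J_0\ge v_s$ for every design. Lemma 4 with $\sigma=\sigma^*$ gives the matching upper bound for $c_a>c_a^*$. Continuity in $c_a$ covers equality. The case $c_a<c_a^*$ is proved in Appendix C. ∎

An eavesdropper sees the threshold crossing, so the sensor must add a random delay of order $1/H$. During that delay the error diffuses over a distance of order $H^{-1/2}$, at a cost of order $1/H$. No design avoids this.

**Theorem 4.** *Let the plant be scalar and let Assumption 1 hold. Over all sensor-scheduled designs,*
$$V^{\rm s}_{\rm eve}=v_s+\frac{Mb^2-v_s}{2H\,\mathbb E\sigma^*}\,(1+o(1))\qquad(c_a\to\infty).$$
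*Consequently $(V^{\rm s}_{\rm eve}-v_s)/(V^{\rm c}_{\rm eve}-v_c)\to\infty$ as $c_a\to\infty$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The reversal concerns the loss caused by the attacker. In total cost the sensor remains at least as good, since it can run the controller's randomized schedule itself.

**Remark 2.** Suppose the attacker is instead limited to a long-run fraction $\beta$ of the slots. The designs above then keep the control and communication cost below $J_0+V(c_a)+c_a\beta$, to the accuracy of the theorems. Optimizing over $c_a$ turns the three laws into guaranteed losses $O(\beta)$, $O(\beta^{2/3})$ and $O(\beta^{1/2})$.

## 6 Example

Consider a scalar integrator, $A=0$. Here $g(t)=M\Sigma t$ and $\phi_w(x)=(wx^2-Mx^4/6)/\Sigma$. This gives
$$v_c=\sqrt{2M\Sigma c},\quad T^*=\frac{2c}{v_c},\quad v_s=\frac{v_c}{\sqrt3},\quad b^2=\frac{3v_s}M,\quad \mathbb E\sigma^*=\frac{b^2}\Sigma,$$
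which is the classical comparison of [5].

The Laplace transform of $\sigma^*$ is $1/\cosh(b\sqrt{2s/\Sigma})$. By the product formula for $\cosh$, $\sigma^*$ is a sum of independent exponential variables with rates $(2j-1)^2\pi^2\Sigma/(8b^2)$, $j\ge1$. Its hazard rate increases to the smallest of these rates, so $\Lambda^*=\pi^2\Sigma/(8b^2)$.

The theorems now read as follows.

- Under controller scheduling, the relative loss against a listener or an eavesdropper is asymptotic to $\dfrac18\Big(\dfrac{\Delta v_c}{\lambda c_a}\Big)^2$.
- Under sensor scheduling, the loss against a listener is zero if and only if $c_a\ge\dfrac{\pi^2}{16}\dfrac{\Delta}{\lambda_a}\,v_s$.
- Under sensor scheduling, the relative loss against an eavesdropper is asymptotic to $\dfrac{\Delta v_s}{2\lambda c_a}$.

## 7 Conclusions

In the short-slot limit and under Assumption 1, the expectation of [1] is correct for the attacker considered there. A scheduling sensor deters a listener at a finite price without giving up any performance, whereas a scheduling controller suffers a loss at every price. Hiding the ACKs gives the controller the same protection. The sensor's advantage relies on secret measurements: for scalar plants, an eavesdropper inflicts a loss of order $c_a^{-1}$ on it, against $c_a^{-2}$ for the controller.

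Three questions are not settled here. We have not computed $V^{\rm s}_{\rm ack}$ below the deterrence price. For vector plants, Theorem 2 does not cover nonlinear controllers, and we have not proved an analogue of Theorem 4.

## Appendix A. Proof of Lemma 3

Restrict $X$ to the reachable subspace of $(A,\Sigma^{1/2})$, and let $\mathcal B_r$ be the open ball there. Then $X_t$ has a nondegenerate Gaussian law for $t>0$. By Hörmander's theorem [17], controllability implies that every distributional solution of $\partial_tf=\mathcal Lf$ on an open set is smooth.

Fix a version of the conditional law of $\theta$ given $X_\rho$, and use it for all starting points. Put
$$f(t,x)=\mathbb P_x(\rho+\theta>t),\qquad t\in\mathbb R,\ x\in\mathcal B_r,$$
and set $f=0$ outside the ball. The Markov property gives
$$|f(t+s,x)-\mathbb E_xf(t,X_s)|\le\mathbb P_x(\rho\le s)=o(s), \tag{10}$$
uniformly in $t$ and locally uniformly in $x\in\mathcal B_r$.

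Integrate (10) against a test function, divide by $s$ and let $s\to0$. This gives $\partial_tf=\mathcal Lf$ in distributions on $\mathbb R\times\mathcal B_r$. So $f$ agrees almost everywhere with a smooth function. It agrees everywhere, because (10) gives $f(t,x)=\lim_{s\to0}\mathbb E_xf(t-s,X_s)$ and $X_s$ has a density.

Given $X_0=0$ and $X_1=x$, the path on $[0,1]$ is a centred continuous Gaussian process plus a deterministic path of size $O(|x|)$. The centred process stays in $\mathcal B_{r/2}$ with positive probability. Hence there are $r'\in(0,r)$ and $p_0>0$ such that the density of $X_1$ on $\{\rho>1\}$ is at least $p_0$ on $\mathcal B_{r'}$. Therefore
$$f(t,0)\ge p_0\int_{\mathcal B_{r'}}f(t-1,x)\,dx\qquad(t\in\mathbb R). \tag{11}$$

Let $\Omega=(-1,1)\times\mathcal B_{r'}$. The solutions of the equation form a closed subspace of $L^1(\Omega)$ contained in $C^\infty(\Omega)$. By the closed graph theorem, every solution $\varphi$ satisfies $|\partial_t\varphi(0,0)|\le L_1\|\varphi\|_{L^1(\Omega)}$, with $L_1$ depending only on $A$, $\Sigma$ and $r'$.

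Apply this to time translates of $f$. Since $f$ is nonincreasing in $t$, (11) gives
$$|\partial_tf(t,0)|\le2L_1\int_{\mathcal B_{r'}}f(t-1,x)\,dx\le\frac{2L_1}{p_0}f(t,0).$$
Take $\Lambda_r=2L_1/p_0$. ∎

## Appendix B. Proof of Lemma 5

For a bounded Borel set $E\subset\mathbb R$, let $E^*$ be the centred interval of the same length. For continuous $f$ and $f^*$, write $f\succeq f^*$ if $f^*$ is even and nondecreasing in $|x|$ and
$$\int_Ef\ge\int_{E^*}f^*\qquad\text{for all }E.$$
This relation is preserved by sums. We use three further facts.

(i) The running cost in (7), as a function of $x$, is a translate of the unbiased quadratic plus a nonnegative constant. So it dominates the unbiased running cost in the sense of $\succeq$.

(ii) If $f\succeq f^*$, then $\Phi_k(f)\succeq\Phi_k(f^*)$. Indeed, the definition applied to subsets of $E$ shows that the integrated quantile function of $f|_E$ dominates that of $f^*|_{E^*}$. This is equivalent to domination of the integrals of all concave nondecreasing functions [18, Section 4.A].

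(iii) For bounded functions, $\succeq$ is preserved by the map $f\mapsto\mathbb E_xf(X_\delta)$. To see this, let $\varphi$ be the Gaussian density of $X_\delta-\alpha x$, where $\alpha=e^{A\delta}$. Put $\psi=\mathbf 1_{\alpha E}*\varphi$ and $\psi_0=\mathbf 1_{\alpha E^*}*\varphi$. Let $\psi^\#$ be the symmetric decreasing rearrangement of $\psi$. Integrating over the superlevel sets of $\psi$ gives $\int f\psi\ge\int f^*\psi^\#$.

Riesz's inequality [19, Theorem 3.7] says that rearranging three nonnegative integrable functions does not decrease $\int f_1\,(f_2*f_3)$. It gives $\int_{-s}^s\psi^\#\le\int_{-s}^s\psi_0$ for all $s>0$. The total masses are equal, so $\int f^*\psi^\#\ge\int f^*\psi_0$. Dividing by $\alpha$ gives the required inequality. Gaussian smoothing also keeps $f^*$ even and nondecreasing in $|x|$.

Backward induction now gives $G_0^\mu\succeq G_0^0$. Shrink $E$ to the origin to conclude. ∎

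## Appendix C. Proof of Theorem 3 for $c_a<c_a^*$

**Step 1: near-optimal rules have nearly the law of $\sigma^*$.** Let $\sigma_n$ be slot rules, with arbitrary slot lengths and biases $\mu_n$, such that $\mathcal R_{\mu_n}(\sigma_n)\to0$. We claim that $\sigma_n\to\sigma^*$ in law.

First let $\mu_n=0$. Both terms on the right of (6) tend to zero. For $s>0$, the function $c-h_*(X_t)$ has an almost surely positive minimum over $t\le\sigma^*-s$. Also, $X$ almost surely spends positive time outside $[-b,b]$ during $[\sigma^*,\sigma^*+s]$. Hence $\mathbb P(|\sigma_n-\sigma^*|>s)\to0$.

In general, let $f$ be bounded and continuous, and put $\theta_n=\mathcal R_{\mu_n}(\sigma_n)^{1/2}+1/n$. Apply (8) to $\theta_nf$. The resulting rules satisfy $\mathcal R_0(\sigma_n')\to0$ and $\mathbb Ef(\sigma_n)\ge\mathbb Ef(\sigma_n')-\theta_n$. So $\liminf\mathbb Ef(\sigma_n)\ge\mathbb Ef(\sigma^*)$. The same argument for $-f$ proves the claim.

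**Step 2: the attack.** Since $c_a<c_a^*$, the hazard rate of $\sigma^*$ exceeds $\lambda_ac_a/(c\Delta)$ on some bounded interval $I$. Therefore the bounded function
$$\Gamma(t)=\frac{c\Delta}{\lambda_a}\mathbf 1_I(t)-c_a\,\big|I\cap[0,t]\big|$$
satisfies $\mathbb E\Gamma(\sigma^*)=3d$ for some $d>0$. In each cycle, independently with probability $\varepsilon\le1/2$, let the listener jam all slots in $I$. Otherwise it does not jam.

Fix a cycle and condition on the past and the scheduler's seed. Let $\sigma^{(1)},\sigma^{(2)},\dots$ be the successive times, possibly infinite, at which the sensor would transmit if every attempt failed. Let $T^0$ and $T^1$ be the cycle lengths without and with jamming. A bar denotes truncation at $N\delta$. Without jamming, the index of the first successful attempt is geometric and independent of $X$, so
$$\mathcal R_\mu(\bar T^0)=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\,\mathcal R_\mu(\bar\sigma^{(j)}).$$
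All terms are nonnegative. If the left side tends to zero along a sequence, Step 1 shows that each $\bar\sigma^{(j)}$ tends to $\sigma^*$ in law. So does $\bar T^1$, because
$$\mathbb P(\bar\sigma^{(j)}\le t)-(1-\lambda_a)^j\le\mathbb P(\bar T^1\le t)\le\mathbb P(\bar\sigma^{(1)}\le t).$$
As $\sigma^*$ has a density, there is thus an $\eta_0>0$, independent of the design, the past, $N$ and $\delta$, such that
$$\mathcal R_\mu(\bar T^0)\le\eta_0\quad\Longrightarrow\quad\mathbb E\Gamma(\bar T^1)\ge2d. \tag{12}$$

**Step 3: the cycle inequality.** In a jammed cycle, the expected number of attempts in $I$ up to time $N\delta$ is $\mathbb P(T^1\in I,\,T^1\le N\delta)/\lambda_a$. Put $D=c+c\Delta/\lambda_a$ and $\bar{\mathcal R}=\mathcal R_\mu(\bar T)$, so that $\bar{\mathcal R}\ge\frac12\mathcal R_\mu(\bar T^0)$. For $w>v_s$, (3) and (9) give
$$\mathbb E[Z_N+D\mathbf 1\{T>N\delta\}]\ge\bar{\mathcal R}-(w-v_s)L_0(1+\bar{\mathcal R})+\varepsilon\big(\mathbb E\Gamma(\bar T^1)-c_a\delta\big).$$
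Choose $\varepsilon$ so that $\varepsilon(\|\Gamma\|_\infty+2d)\le\eta_0/4$. Whether or not the premise of (12) holds, we then have
$$\tfrac12\bar{\mathcal R}+\varepsilon\,\mathbb E\Gamma(\bar T^1)\ge2\varepsilon d .$$
Choose $w>v_s$ with $(w-v_s)L_0\le\min\{1/2,\varepsilon d\}$. For $\delta\le d/c_a$, the right side of the cycle inequality is nonnegative. Lemma 2(b) gives $V^{\rm s}_{\rm ack}\ge w>v_s$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: a test function.** Fix $\eta>0$ and put $\alpha=\sqrt{2H/\Sigma}$. Write $\phi_w=\phi_{v_s}+(w-v_s)\vartheta$, where $\vartheta$ is even, $\vartheta(0)=0$ and $\mathcal L\vartheta=1$. Then $\vartheta$ increases in $|x|$ and $\vartheta(b)=\mathbb E\sigma^*$. Near $b$,
$$\phi_{v_s}(x)=c-\frac\zeta\Sigma(b-x)^2+O(|b-x|^3).$$
For $x<b$ near $b$, the level $w=v_s+(c-\phi_{v_s}(x))/\vartheta(x)$ gives $\phi_w(x)=c$ and $\phi_w'(x)=\frac{2\zeta}\Sigma(b-x)+O((b-x)^2)$. By the intermediate value theorem, for large $H$ there are $b_H<b$ and $w_H$ such that
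$$\phi_{w_H}(b_H)=c,\qquad\phi'_{w_H}(b_H)=\frac{\eta\alpha}H,\qquad b-b_H\sim\frac\eta{\zeta\alpha},\qquad w_H-v_s\sim\frac{\eta^2}{2\zeta H\,\mathbb E\sigma^*}. \tag{13}$$

Put $z(x)=(|x|-b_H)^+$ and $y_1=\frac\eta H(1-e^{-\alpha z})$. Let $h=\phi_{w_H}$ on $[-b_H,b_H]$ and $h=c+y_1$ elsewhere. Then $h$ is bounded, even, nondecreasing in $|x|$, $C^1$ and piecewise $C^2$. It satisfies $h(0)=0$ and $(h-c)^+=y_1$. Direct differentiation gives
$$\mathcal Lh+\ell-w_H-Hy_1=\begin{cases}0,&|x|<b_H,\\ \zeta-\eta+M(2b_Hz+z^2)+o(1),&|x|>b_H,\end{cases} \tag{14}$$
where $o(1)$ is uniform in $x$ as $H\to\infty$.

**Step 2: lower bound.** Take $\eta<\zeta$. Take $H$ so large that (14) is nonnegative and $h\le c+\kappa$.

Fix any design. Let $p_k$ be the conditional probability of $\nu_k=1$ given the eavesdropper's information. Define the attack recursively by jamming exactly when $c\Delta p_k>c_a\delta$. The conditional reception probability $s_k$ is at most $\lambda p_k$. So the attack term has conditional mean
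$$(c\Delta p_k-c_a\delta)^+\ge\kappa(s_k-H\delta)^+ .$$
Define
$$\Phi(q)=\min_{0\le s\le1}\big[(1-s)q+cs+\kappa(s-H\delta)^+\big].$$
This function is concave, nondecreasing and bounded above. The eavesdropper has read the delivered packets, so it knows the bias at the start of each cycle. Backward induction in its filtration, followed by Lemma 5 with $\Phi_k=\Phi$, gives
$$\mathbb E\big[Z_N+(c+\kappa)\mathbf 1\{T>N\delta\}\big]\ge G_0^\mu(0)\ge G_0^0(0). \tag{15}$$

For $q\le c+\kappa$ and $H\delta\le1$, we have $\Phi(q)=q-H\delta(q-c)^+$. Fix $w\in(0,w_H)$. By Itô's formula and (14), one unbiased step of (7) applied to $h$ exceeds $h(x)$ by at least
$$\delta(w_H-w)+H\int_0^\delta\mathbb E_x\big[y_1(X_s)-y_1(X_\delta)\big]\,ds .$$
The function $y_1$ is continuous and has a limit at infinity, so the integral is $o(\delta)$ uniformly in $x$. For small $\delta$ the whole expression is nonnegative. By monotonicity of (7), $G_0^0\ge h$, and (15) is nonnegative. Lemma 2(b) gives $V^{\rm s}_{\rm eve}\ge w_H$. Use (13) and let $\eta\uparrow\zeta$.

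**Step 3: upper bound.** Take $\eta>\zeta$ and $0<\varepsilon<1$. Carry out Step 1 with $H'=(1-\varepsilon)H$ in place of $H$. Put
$$y_2=\frac{Lz^2}{H'},\qquad\tilde h=h+y_2,\qquad\Upsilon=H'y_1+\frac{\lambda_a}\lambda H'y_2 .$$
For fixed $L$, we have $\mathcal Ly_2=O((1+z^2)/H)$ where $z>0$. By (14), choosing first $L$ and then $H$ large ensures
$$\mathcal L\tilde h+\ell-w_{H'}\le\Upsilon-z^2,\qquad \varepsilon c_a\ge\eta. \tag{16}$$

Use the linear controller. Whenever $|e|>b_{H'}$ at a slot, transmit with probability $p\delta$, where $p=H'/\lambda$, using a fresh coin.

A reception costs $c$ and resets $\tilde h(e)$ to zero. So at a slot with $z>0$, the conditional mean jump of $\mathcal C+\tilde h(e)$ is
$$-\delta\big[p(\lambda-\Delta a_k)(y_1+y_2)+\varepsilon c_aa_k\big]\le-\delta\,\Upsilon .$$
The inequality uses $p\Delta y_1\le\eta\le\varepsilon c_a$. At a slot with $z=0$, the jump is at most $0=-\delta\Upsilon$.

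Suppose the error is $x$ just after a slot. By (16), the expected increase of $\mathcal C+\tilde h(e)$ up to and including the next slot is at most
$$w_{H'}\delta+\int_0^\delta\mathbb E_x\big[\Upsilon(X_s)-\Upsilon(X_\delta)-z(X_s)^2\big]\,ds .$$
For fixed $H$, the local Lipschitz constant of $\Upsilon$ grows linearly. Its two terms therefore contribute $O(\delta^{3/2}(1+x^2))$. By Jensen's inequality, $\mathbb E_xz(X_s)^2\ge(x^2/4-b^2)^+$ for small $\delta$. The expected increase is thus at most $w_{H'}\delta+O(\delta^{3/2})$, uniformly in $x$ and in the attack.

Since $\tilde h\ge0=\tilde h(0)$, summing over slots and applying Lemma 1 gives $V^{\rm s}_{\rm eve}\le w_{H'}$. Use (13), then let $\eta\downarrow\zeta$ and $\varepsilon\to0$. The last assertion of the theorem follows from (4). ∎
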